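# A Short Proof of the Missing Mass Guarantee for the Weighted Gaussian Mechanism

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the utility of the Weighted Gaussian Mechanism (WGM) for differentially private set union. Dick, Joseph, and Raman (2026) bound its missing mass on Zipfian data with high probability. We give a short, self-contained proof of their theorem from one exponential moment, one application of Markov's inequality, and one integral. The proof uses no union bound and does not analyze the stages of the mechanism separately. It also removes the logarithmic factors in the dataset size and the Zipfian constant, and it bounds the $\ell_1$ missing mass on every dataset.

## 1 Introduction

Before computing private statistics about search queries or purchases, an analyst must learn which items occur in the data. In differentially private (DP) set union, each user holds a finite set of items, and a mechanism releases part of their union. The Weighted Gaussian Mechanism (WGM) of Gopi et al. (2020) does this by subsampling each user's set, forming a weighted histogram, and releasing the items whose noisy weights reach a threshold.

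Dick et al. (2026) measure the quality of the output by its *missing mass*, the fraction of user-item pairs whose item is not released. Their main result, Theorem 3.3, bounds the missing mass of the WGM when item frequencies decay polynomially. Its proof separates the mass lost to subsampling from the mass lost to thresholding. It establishes three good events, each by a union bound over items, introduces three frequency cutoffs, and sums a Zipfian tail for each of the two losses.

**Our Contributions.** We prove this theorem (Corollary 3.2) through a distribution-free bound with explicit constants (Theorem 3.1). Two observations shorten the argument.

First, an item lost to subsampling and an item lost to thresholding satisfy the same inequality. One exponential moment then shows that an item of mass $p$ is missed with probability at most $6e^{-mp}$, for an explicit $m$ (Lemma A.1).

Second, there is no need to show that every heavy item is released. We can afford to lose the cutoff mass once per heavy item, and Markov's inequality shows that we rarely lose more. This replaces all three good events, and the logarithms of the dataset size disappear with them. The Zipfian assumption enters only at the end, in a deterministic calculation. The whole argument is in Appendix A.1.

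### 1.1 Related Work

**DP Set Union.** Noisy thresholding goes back to Korolova et al. (2009), and Gopi et al. (2020) introduced the WGM and proved its privacy. The closest work is Dick et al. (2026), whose proof of the missing mass guarantee is the only earlier one we know. We take from it the formulation, the target rate, and the elementary lower bounds on an item's retention probability and weight. That proof also uses frequency cutoffs and compares a Zipfian sum with an integral.

**DP Histograms.** Bharadwaj and Cormode (2021, Lemma 4) give an exponential bound on the probability that a noiseless sample-and-threshold mechanism omits a given item. Lemma A.1 is a counterpart for the WGM, proved by the standard method of Chernoff (1952). Counts truncated at a threshold appear in the analysis by Liu et al. (2023) of the expected $\ell_1$ error of private histograms over unbounded domains.

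**Missing Mass.** The occupancy problem for independent samples from a power law was studied by Karlin (1967). Berend and Kontorovich (2012) and Decrouez et al. (2016) give finite-sample bounds on the expected missing mass. In particular, Decrouez et al. (2016, Theorem 2.1) split items at a cutoff and charge every heavy item the same amount. We borrow this accounting and choose the cutoff so that Markov's inequality gives a high-probability bound.

## 2 Preliminaries

### 2.1 Notation

A dataset $W$ consists of finite sets $W_1,\dots,W_n$, not all empty. We write
$$U=\bigcup_i W_i,\qquad M=|U|,\qquad N=\sum_i|W_i|,\qquad L=\max_i|W_i|.$$
An item $x\in U$ has *frequency* $N(x)=|\{i:x\in W_i\}|$ and *mass* $p_x=N(x)/N$. The sorted masses are $p_{(1)}\ge\dots\ge p_{(M)}$. Logarithms are natural unless a base is shown, and $\tilde O_{\beta,C,N}$ hides factors polylogarithmic in $1/\beta$, $C$, and $N$.

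### 2.2 Missing Mass and Zipfian Datasets

Both definitions below follow Dick et al. (2026).

**Definition 2.1.** The *missing mass* of $S\subseteq U$ is $\operatorname{MM}(W,S)=\sum_{x\in U\setminus S}p_x$. Its $\ell_\infty$ version is $\operatorname{MM}_\infty(W,S)=\max_{x\in U\setminus S}p_x$, taken to be $0$ when $S=U$.

**Definition 2.2.** For $C\ge1$ and $s\ge0$, a dataset is *$(C,s)$-Zipfian* if $p_{(r)}\le Cr^{-s}$ for $r=1,\dots,M$.

## 3 Private Set Union

### 3.1 The Weighted Gaussian Mechanism

Algorithm 1 recalls the mechanism. For convenience, it draws noise for every item of $U$. The noise of an item that no user retains is ignored, so the output has the usual distribution.

> **Algorithm 1: Weighted Gaussian Mechanism** (Gopi et al., 2020)
>
> **Input:** Dataset $W$, noise level $\sigma>0$, threshold $T\ge1$, integer contribution bound $\Delta_0\ge1$.
>
> 1. Independently for each user $i$, draw a uniformly random subset $\widetilde W_i\subseteq W_i$ of size $\min\{\Delta_0,|W_i|\}$.
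> 2. For $x\in U$, set $\widetilde H(x)=\sum_{i:\,x\in\widetilde W_i}|\widetilde W_i|^{-1/2}$.
> 3. For $x\in U$, draw $Z_x\sim\mathcal N(0,\sigma^2)$, independently of everything else.
>
> **Output:** $S=\{x\in\bigcup_i\widetilde W_i:\ \widetilde H(x)+Z_x\ge T\}$.

Gopi et al. (2020, Theorem 5.1) give choices of $\sigma$ and $T$ that make the WGM $(\epsilon,\delta)$-DP. Our proofs do not use privacy. They hold for all $\sigma>0$ and $T\ge1$, and so they apply to those choices.

### 3.2 Upper Bounds on Missing Mass

From now on, $S$ is the output of Algorithm 1, and
$$q:=\min\{L,\Delta_0\},\qquad m:=\frac{N\sqrt q}{2L\,(T+\sigma)}.$$
Our main result bounds the missing mass by the sum of the item masses, each truncated at a level of order $1/m$.

**Theorem 3.1.** *Let $W$ be any dataset, let $\beta\in(0,1)$, and set $u:=\log(6/\beta)/m$. With probability at least $1-\beta$,*
$$\operatorname{MM}(W,S)\le\sum_{x\in U}\min\{p_x,u\}.\tag{1}$$
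*If $W$ is $(C,s)$-Zipfian with $s>1$, then*
$$\sum_{x\in U}\min\{p_x,u\}\le\frac{s\,C^{1/s}}{s-1}\left(\frac{2L\,(T+\sigma)\log(6/\beta)}{N\sqrt q}\right)^{\frac{s-1}{s}}.\tag{2}$$

The proof, in Appendix A.1, has a single helper lemma, which states that $\mathbb P[x\notin S]\le6e^{-mp_x}$. For comparison, a sample of $\operatorname{Poisson}(m)$ independent draws from $(p_x)_{x\in U}$ misses $x$ with probability exactly $e^{-mp_x}$. Thus $m$ acts as an effective sample size, and the rate $m^{-(s-1)/s}$ in (2) is the classical missing mass rate for a power law.

The guarantee of Dick et al. (2026) follows by absorbing factors into the $\tilde O$ notation (Appendix A.2).

**Corollary 3.2** (Theorem 3.3 of Dick et al., 2026). *Let $s>1$ and $C\ge1$, and let $W$ be $(C,s)$-Zipfian. For all $\sigma>0$, $T\ge1$, $\Delta_0\ge1$, and $\beta\in(0,1)$, with probability at least $1-\beta$,*
$$\operatorname{MM}(W,S)=\tilde O_{\beta,C,N}\left(\frac{C^{1/s}}{s-1}\left(\frac{L}{N\sqrt q}\right)^{\frac{s-1}{s}}(T+\sigma)^{\frac{s-1}{s}}\right).$$
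*The hidden factor is at most $2s\log(6/\beta)$. If $W$ has at least two distinct items, it is also at most $2\log_2(CN)\log(6/\beta)$, uniformly in $s$.*

Uniformity in $s$ is impossible if one-item datasets are allowed (Appendix B.1). The proof of Dick et al. also ends with an explicit bound whose dependence on $\beta$ is finer than their theorem states. Appendix B.2 recovers that dependence by changing one parameter.

The same lemma gives an $\ell_\infty$ bound, also proved in Appendix A.2. This is the estimate behind Theorem 3.6 of Dick et al., whose proof likewise incurs a logarithm of the dataset size.

**Corollary 3.3.** *For every dataset $W$ and $\beta\in(0,1)$, with probability at least $1-\beta$,*
$$\operatorname{MM}_\infty(W,S)\le\frac{2L\,(T+\sigma)\log(6M/\beta)}{N\sqrt q}.$$

## 4 Future Directions

We mention two questions. First, our proof uses the mechanism only through the probability of missing each individual item. Comparable estimates for the sequential policy mechanisms of Gopi et al. (2020) would therefore give missing mass guarantees for them as well. Second, $m$ depends on the largest user set, which may be far from typical. It would be useful to know whether a version of (1) that accounts for all the set sizes can guide a private choice of $\Delta_0$.

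## A Deferred Proofs

### A.1 Proof of Theorem 3.1

We begin with the probability of missing a single item.

**Lemma A.1.** *For every dataset $W$ and every $x\in U$, we have $\mathbb P[x\notin S]\le6e^{-mp_x}$.*

*Proof.* Let $K$ be the number of users $i$ with $x\in\widetilde W_i$. Each $\widetilde W_i$ has at most $q$ items, so $\widetilde H(x)\ge K/\sqrt q$. If $x\notin S$, then $K=0$ or $\widetilde H(x)+Z_x<T$. In both cases,
$$T+|Z_x|-K/\sqrt q\ \ge\ 0.$$
The count $K$ is independent of $Z_x$. It is a sum of $N(x)$ independent Bernoulli variables with means $\min\{1,\Delta_0/|W_i|\}\ge q/L$. For $t\in[0,1]$ we have $1-e^{-t}\ge t/2$, and hence
$$\mathbb E\,e^{-tK}\le\Big(1-\frac{tq}{2L}\Big)^{N(x)}\le\exp\Big(-\frac{tq\,N(x)}{2L}\Big).$$
Also, $\mathbb E\,e^{\lambda|Z_x|}\le\mathbb E\,e^{\lambda Z_x}+\mathbb E\,e^{-\lambda Z_x}=2e^{\lambda^2\sigma^2/2}$. For $0<\lambda\le\sqrt q$, taking $t=\lambda/\sqrt q$ therefore gives
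$$\mathbb P[x\notin S]\le\mathbb E\,e^{\lambda(T+|Z_x|-K/\sqrt q)}\le2\exp\Big(\lambda T+\frac{\lambda^2\sigma^2}{2}-\frac{\lambda\sqrt q\,N(x)}{2L}\Big).\tag{3}$$
Choose $\lambda=1/(T+\sigma)$, which is allowed because $T\ge1$ and $q\ge1$. Then $\lambda T+\lambda^2\sigma^2/2\le\lambda T+\lambda\sigma=1$, so the right side of (3) is at most $2e\cdot e^{-mp_x}\le6e^{-mp_x}$. ∎

The theorem now follows by summing over items.

*Proof (of Theorem 3.1).* Let $B=\{x\in U:p_x>u\}$ be the set of heavy items. The function $p\mapsto pe^{-mp}$ decreases on $[1/m,\infty)$, and $u\ge1/m$. By Lemma A.1, every $x\in B$ thus satisfies
$$p_x\,\mathbb P[x\notin S]\le6p_xe^{-mp_x}\le6ue^{-mu}=\beta u.$$
So the mass of $B\setminus S$ has expectation at most $\beta u|B|$. By Markov's inequality, it is at most $u|B|$ with probability at least $1-\beta$ (trivially so if $B$ is empty). On this event,
$$\operatorname{MM}(W,S)\le u|B|+\sum_{x\in U\setminus B}p_x=\sum_{x\in U}\min\{p_x,u\},$$
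which is (1).

Now let $W$ be $(C,s)$-Zipfian with $s>1$. The function $t\mapsto\min\{Ct^{-s},u\}$ is non-increasing, and its two branches meet at $r_0=(C/u)^{1/s}$. Hence
$$\sum_{r=1}^M\min\{p_{(r)},u\}\le\int_0^\infty\min\{Ct^{-s},u\}\,dt=ur_0+\frac{ur_0}{s-1}=\frac{s\,C^{1/s}}{s-1}\,u^{\frac{s-1}{s}},\tag{4}$$
which is (2). ∎

### A.2 Proofs of Corollaries 3.2 and 3.3

*Proof (of Corollary 3.2).* The right side of (2) is the expression inside the $\tilde O$ multiplied by $s\,(2\log(6/\beta))^{(s-1)/s}\le2s\log(6/\beta)$. If $M\ge2$, then $1/N\le p_{(2)}\le C2^{-s}$, so $s\le\log_2(CN)$. ∎

*Proof (of Corollary 3.3).* By Lemma A.1, each item with $p_x>\log(6M/\beta)/m$ is missed with probability at most $\beta/M$. There are at most $M$ such items, so a union bound gives the claim. ∎

## B Comparison with the Earlier Bound

The remarks in this appendix are not needed for the proofs above.

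### B.1 Dependence on $s$

The leading factor in (2) is $s/(s-1)$, whereas the explicit bound in Appendix C.2.2 of Dick et al. (2026) has $1/(s-1)$. Their calculation assumes that items below the frequency cutoff have rank at least the corresponding $r_0$. Definition 2.2 does not imply this, because it bounds masses only from above. The term $ur_0$ in (4) accounts for the earlier ranks and produces the factor $s$. By Corollary 3.2, the stated form of their theorem is unaffected for fixed $s$, and it holds uniformly in $s$ when $M\ge2$.

The condition $M\ge2$ is necessary for uniformity. A dataset with one user and one item is $(1,s)$-Zipfian for every $s$. Its missing mass equals $1$ with probability $\mathbb P[1+Z_x<T]\ge1/2$, so any valid bound for $\beta<1/2$ is at least $1$. However, $(T+\sigma)^{(s-1)/s}/(s-1)\to0$ as $s\to\infty$.

### B.2 Dependence on $\beta$

In the explicit bound of Dick et al., $T$ carries no logarithm and $\sigma$ carries only the square root of one. A different $\lambda$ in (3) gives the same behavior.

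For any $0<\lambda\le\sqrt q$, inequality (3) implies $\mathbb P[x\notin S]\le Ae^{-m'p_x}$, where
$$A=3e^{\lambda T+\lambda^2\sigma^2/2},\qquad m'=\frac{\lambda N\sqrt q}{2L}.$$
Since $A\ge e$, the proof of Theorem 3.1 applies with $(A,m')$ in place of $(6,m)$. Writing $\ell=\log(3/\beta)$, we obtain (1) and (4) with
$$u=\frac{\log(A/\beta)}{m'}=\frac{2L}{N\sqrt q}\Big(T+\frac{\lambda\sigma^2}{2}+\frac{\ell}{\lambda}\Big).$$
Take $\lambda=\min\{\sqrt q,\sqrt{2\ell}/\sigma\}$. Then $\lambda\sigma^2/2\le\sigma\sqrt{\ell/2}$ and $\ell/\lambda\le\ell/\sqrt q+\sigma\sqrt{\ell/2}$. On a $(C,s)$-Zipfian dataset with $s>1$, it follows that with probability at least $1-\beta$,
$$\operatorname{MM}(W,S)\le\frac{s\,C^{1/s}}{s-1}\left(\frac{2L}{N\sqrt q}\Big(T+\sigma\sqrt{2\log(3/\beta)}+\frac{\log(3/\beta)}{\sqrt q}\Big)\right)^{\frac{s-1}{s}}.$$
Up to an absolute constant and the factor $s$ discussed above, this is their explicit bound with both $\log(6N/\beta)$ and $\log(3(CN)^{1/s}/\beta)$ reduced to $\log(3/\beta)$.
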